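\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\chop}{\textsc{Chop}}
\newcommand{\mince}{\textsc{Mince}}
\newcommand{\dice}{\textsc{Dice}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sh}{\hat{\Sigma}}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\Prune}{Prune}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Learning Bosonic Gaussian Graphical Models at the Optimal Rate
without Condition Number Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the interaction graph of $m$ coupled quantum oscillators be found from
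$O(\log m)$ copies of their thermal state, however ill-conditioned the
Hamiltonian is? The classical analogue of this statement is a theorem of Misra,
Vuffray and Lokhov. Fanizza, Rouz\'e and Stilck Fran\c{c}a adapted its algorithm
to well-conditioned bosonic Gaussian states, and left the removal of the
condition number as an open problem. We solve this problem. For a quadratic
Hamiltonian of maximum degree $d$, absolute row sums at most $\lambda$ and
normalized edge strengths at least $\kappa$, our algorithm \chop\ finds the graph
with probability $1-\delta$ from $(2d+2)^{O(1+\lambda)}\kappa^{-2}\log(m/\delta)$
heterodyne measurements. No bound on the gap, the energy or the displacement of
the state is needed. For fixed $d$ and $\lambda$ this matches, up to a constant
factor, a lower bound that we prove for arbitrary collective measurements. It also
improves the previous exponent of $\kappa$ for well-conditioned systems. A simpler
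algorithm, \mince, applies at high temperature and attains the classical rate
$d\log m/\kappa^2$ as soon as $\lambda\le d^{-1/2}$.
\end{abstract}

\section{Introduction}

Thermal states of quadratic bosonic Hamiltonians describe phonons in crystals and
ion traps, networks of optical cavities, and free fields on a lattice. They are the
quantum counterpart of Gaussian graphical models (GGMs). As in a GGM, the support
of a positive definite matrix records which degrees of freedom interact, and one
would like to read it off from far fewer observations than there are oscillators.

Consider $m$ modes with quadratures $R=(x_1,p_1,\dots,x_m,p_m)$ and commutators
$[R_a,R_b]=J_{ab}$, where
$J=\mathrm{i}\bigoplus_{j=1}^m\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
The matrix $J$ is Hermitian and $J^2=I$. The data are $n$ copies of the state
\begin{equation}\label{eq:state}
 \rho=\frac1Z\exp\Big(-\frac12(R-\mu)^{T}H(R-\mu)\Big),
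\end{equation}
where $\mu\in\mathbb R^{2m}$ and the real symmetric matrix $H\succ0$ are unknown.
The inverse temperature is absorbed in $H$. Two modes are adjacent in the
\emph{interaction graph} $\G$ if the corresponding $2\times2$ block of $H$ is
nonzero. We assume that $\G$ has maximum degree at most $d$, with $1\le d<m$, and
that
\begin{equation}\label{eq:params}
 \max_a\sum_b|H_{ab}|\le\lambda,\qquad
 \kappa_{ij}(H):=\max_{a\in i,\;b\in j}\frac{|H_{ab}|}{\sqrt{H_{aa}H_{bb}}}\ge\kappa
 \quad\text{for every edge }(i,j).
\end{equation}
Here $a\in i$ means that $R_a$ is a quadrature of mode $i$, and $0<\kappa\le1$. We
call $\lambda$ the \emph{width}. It plays the role of an inverse temperature. The
goal is to output $\G$ with probability at least $1-\delta$.

We show in Theorem~\ref{thm:lower} that any procedure for this task, even one that
measures all copies jointly, needs
\begin{equation}\label{eq:lower}
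 n\ \ge\ \Big(\frac{\sinh(\lambda/6)}{\lambda/6}\Big)^{2}\,
 \frac{\log(m/\delta)}{8\kappa^2}.
\end{equation}
The growth in $\lambda$ is a quantum effect: a cold oscillator sits in its ground
state and reveals little about its couplings. An upper bound on $H$ therefore
cannot be avoided. The smallest eigenvalue of $H$, on the other hand, is absent
from \eqref{eq:lower}.

For classical GGMs the smallest eigenvalue is known to be irrelevant. The algorithm
\dice\ of Misra, Vuffray and Lokhov \cite{MVL} recovers a graph on $m$ variables
from $O(d\log m/\kappa^2)$ samples with no spectral assumption, and faster
algorithms with this feature exist for special families \cite{KKMM}. The quantum
problem was introduced by Fanizza, Rouz\'e and Stilck Fran\c{c}a \cite{FRF}, whose
result is, to our knowledge, the best available. Their algorithm is modeled on
\dice\ and uses $O(\kappa^{-2-c}\log m)$ heterodyne measurements for any fixed
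$c>0$. The hidden constant depends on the squeezing, the displacement, and the
largest and smallest normal-mode frequencies. They leave the removal of the
dependence on the condition number to future work \cite[Section~2.2]{FRF}.

Neighboring results do not answer their question. Gaussian states can be learned in
trace distance without energy bounds, but this takes order $m^2$ copies
\cite{CFG}. For spin systems, logarithmically many copies of a Gibbs state suffice
at high temperature \cite{HKT} and, on lattices, at all temperatures
\cite{CAN,Ber,Yang}. Those results concern bounded local observables, for which the
difficulty addressed here does not arise. It arises already in the harmonic
crystal,
\begin{equation}\label{eq:crystal}
 R^THR=\sum_i\big(p_i^2+\xi x_i^2\big)+\sum_{(i,j)\in\G}(x_i-x_j)^2,
 \qquad 0<\xi\le1 .
\end{equation}
This model satisfies \eqref{eq:params} with $\lambda=2d+1$ and $\kappa=1/(d+1)$ for
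every $\xi$. In the acoustic limit $\xi\to0$, its condition number and the variance
of every $x_i$ diverge, and the guarantee of \cite{FRF} is lost.

Running \dice\ on the measurement record does not help. Heterodyne outcomes are
Gaussian, but their precision matrix is in general dense, so no small set of
regressors is correctly specified. One may regress on a large ball of the graph
instead. The size of the ball must then grow with the required accuracy, and a
small neglected coefficient may multiply a variable of arbitrarily large variance.

Is a condition number bound, then, a price of quantum mechanics? We show that it is
not. The idea we take from \dice\ is to test a candidate neighborhood against every
adversarial neighborhood. This requires the empirical covariance to be accurate
only in the \emph{relative} sense and only on unions of two neighborhoods, which
holds regardless of conditioning. Our observation is that the dense regression
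vectors of the quantum problem are combinations of the sparse columns of $H$, with
coefficients of bounded total weight. The test extends to such combinations by
convexity, and no ball has to be chosen. A contracting iteration then converts the
regression vectors into $H$ with no loss in the rate. The resulting algorithm,
\emph{Conic Hamiltonian Optimization with Pruning} (\chop), uses
$(2d+2)^{O(1+\lambda)}\kappa^{-2}\log(m/\delta)$ copies. Its classical part consists
of convex programs of size $m^{O(d)}$ and matrix exponentials and logarithms.

For $\lambda\le1$ the iteration can be replaced by an average. This variant,
\emph{Mean of Inverse Covariance Estimates} (\mince), has a much better dependence
on $d$, and its sample complexity reduces to that of \dice\ in the classical limit
$\lambda\to0$.

Section~\ref{sec:chop} presents \chop\ with its guarantee and the lower bound, and
Section~\ref{sec:mince} presents \mince. The theorems are proved in
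Section~\ref{sec:proofs}, using lemmas whose proofs are collected in
Appendix~\ref{app}. Section~\ref{sec:concl} lists what remains open.

\section{CHOP: Reconstructing bosonic Gaussian graphical models at any temperature}
\label{sec:chop}

The algorithm has three phases: (i) a convex adversarial test that estimates the
inverse of the two-point matrix, (ii) an iteration that turns this estimate into a
sparse Hamiltonian, and (iii) a thresholding step.

We use two standard facts about \eqref{eq:state}; see \cite[Chapter~12]{Hol} or
\cite[Sections~2 and~3]{FRF}, where the Hamiltonian matrix is our $H/2$. The
covariance matrix of $\rho$ is $V=\frac12\coth(JH/2)J$. A heterodyne measurement of
$\rho$ returns a sample from $\mathcal N(\mu,\Sigma)$ with $\Sigma=V+I/2$. Hence the
Hermitian \emph{two-point matrix} and its inverse are
\begin{equation}\label{eq:MK}
 M:=\Sigma-\tfrac12(I-J)=(I-e^{-JH})^{-1}J,\qquad K:=M^{-1}=J(I-e^{-JH}).
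\end{equation}
The plan of estimating $K$, whose entries decay rapidly with the graph distance,
and then taking a matrix logarithm is due to \cite{FRF}. We carry out both steps
differently.

Throughout, $r=2d+2\ge4$ and $\sigma_a=\sqrt{H_{aa}}$. A \emph{neighborhood} is the
set of the $r$ quadrature indices of any $d+1$ modes. Every column of $H$ is
supported in a neighborhood. We write $\Sh$ for the unbiased sample covariance of
the $n$ heterodyne outcomes, and $e_a$ for the standard basis vectors.

\subsection{Phase 1: Convex support testing}

For $w,y\in\mathbb C^{2m}$ define
\begin{align*}
 N(w)&=\min\Big\{\sum_S (w_S^*\Sh w_S)^{1/2}\ :\ w=\sum_S w_S,\ \supp w_S\subseteq S\Big\},\\
 N^*(y)&=\max_S\ \max\big\{|u^*y|\ :\ \supp u\subseteq S,\ u^*\Sh u\le1\big\},
\end{align*}
where $S$ ranges over all neighborhoods. For $n>r$ the blocks $\Sh_{SS}$ are almost
surely invertible. Both functions are then norms, and $|w^*y|\le N(w)N^*(y)$. The
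first is the cost of assembling $w$ from candidate neighborhoods. The second is the
largest standardized residual that an adversarial neighborhood can find in $y$.

Given $\gamma>0$ and $t\in[0,1]$, put $\hat M_t=\Sh-\frac12(I-J)-tJ$. For each index
$a$, solve
\begin{equation}\label{eq:socp}
 \min_{w,\tau}\ \tau\qquad\text{s.t.}\qquad N(w)\le\tau,\qquad
 N^*(\hat M_tw-e_a)\le2\gamma\tau .
\end{equation}
This is a second-order cone program with $O(rm^{d+1})$ variables and cones. Let
$W_t$ be the matrix whose $a$-th column is an optimal $w$, and let
$\hat K_t=(W_t+W_t^*)/2$. \chop\ uses only $\hat K:=\hat K_0$. The other values of
$t$ are used by \mince.

The form of \eqref{eq:socp} follows the \textsc{Clime} estimator \cite{CLL} and the
conic estimator of \cite{BRT}. The norm $N$ is a latent group norm \cite{JOV} with
whitened groups. Covariance-adapted dictionaries for ill-conditioned sparse
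regression are studied in \cite{KKMR}.

\subsection{Phase 2: Iterative inversion}

Phase 1 controls each entry of $\hat K-K$ but not its operator norm, so the
logarithm cannot safely be applied to $\hat K$. We instead alternate between
agreement with $\hat K$ and sparsity of the Hamiltonian, in the spirit of iterative
hard thresholding \cite{BD}. Define the scales
$s_a=\min\{\lambda,\,2e^{\lambda}\hat K_{aa}\}^{1/2}$ and the maps
\[
 \K(G)=J(I-e^{-JG}),\qquad
 \F(A)=\int_0^1A(I-tJA)^{-1}dt=-J\log(I-JA).
\]
Both send Hermitian matrices to Hermitian matrices. Given $\eta>0$, define two more
operations.
\begin{itemize}
\item $\Clip$ replaces the $(a,b)$ entry of a matrix by the nearest point of the
closed disc with center $\hat K_{ab}$ and radius $\eta s_as_b$. It preserves
Hermiticity.
\item $\Prune$ acts on a real symmetric matrix $B$. For each $a$, let $I_a$ be a set
of $r$ indices $b$ with the largest values of $|B_{ab}|/(s_as_b)$. The entry
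$B_{ab}$ is kept if $b\in I_a$ and $a\in I_b$, and is set to zero otherwise.
\end{itemize}
The iteration is
\begin{equation}\label{eq:iter}
 H^{(0)}=0,\qquad H^{(j+1)}=\Prune\Big(\re\F\big(\Clip\K(H^{(j)})\big)\Big),
\end{equation}
where the real part is taken entrywise. The algorithm reports failure if any
quantity is undefined.

\subsection{Phase 3: Selecting the edges}

Given the last iterate $\hat H$, the output graph $\hat\G$ consists of the pairs
$i\ne j$ with $\kappa_{ij}(\hat H)>\kappa/2$.

\subsection{The full algorithm and its guarantee}

Since $\lambda$ is only an upper bound, we may assume that $\lambda\ge1$.

\begin{algorithm}[htb]
\DontPrintSemicolon
Set $\gamma=\epsilon r^{-36\lambda}$, $\eta=\epsilon r^{-30\lambda}$ and
$j_*=\lceil\log(1/\eta)\rceil$\;
Measure each copy by heterodyne detection and form $\Sh$\;
\textbf{Phase 1:} solve \eqref{eq:socp} with $t=0$ for $a=1,\dots,2m$, and form $\hat K$\;
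\textbf{Phase 2:} run $j_*$ steps of \eqref{eq:iter}, and set $\hat H=H^{(j_*)}$\;
\textbf{Phase 3:} form $\hat\G$ by thresholding $\kappa_{ij}(\hat H)$ at $\kappa/2$\;
\Return $\hat H$ and $\hat\G$
\caption{\chop$(d,\lambda,\epsilon,\kappa)$}
\end{algorithm}

\begin{theorem}[Learning without a condition number bound]\label{thm:main}
Let $H\succ0$ have maximum degree at most $d$ and width at most $\lambda$, where
$\lambda\ge1$. Let $0<\epsilon\le1$ and $0<\delta\le1/2$. If
\begin{equation}\label{eq:n}
 n\ge(2d+2)^{77\lambda}\,\frac{\log(m/\delta)}{\epsilon^2},
\end{equation}
then with probability at least $1-\delta$ the output of \chop\ satisfies
\begin{equation}\label{eq:goal}
 |\hat H_{ab}-H_{ab}|\le\epsilon\sqrt{H_{aa}H_{bb}}\qquad\text{for all }a,b.
\end{equation}
If in addition every edge has strength at least $\kappa$ and $\epsilon=\kappa/4$,
then \eqref{eq:goal} implies $\hat\G=\G$.
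\end{theorem}

The estimate \eqref{eq:goal} needs neither knowledge of the graph nor a minimum
edge strength. We have not optimized the constant $77$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge4$, $\lambda>0$, $\kappa\le1/2$ and $\delta\le1/4$. Suppose that a
measurement on $\rho^{\otimes n}$ returns $\G$ with probability at least $1-\delta$
whenever $\mu=0$ and $H$ has maximum degree at most one and satisfies
\eqref{eq:params}. Then \eqref{eq:lower} holds.
\end{theorem}

Thus, for fixed $d$ and $\lambda$, the sample complexity is
$\Theta(\kappa^{-2}\log(m/\delta))$, uniformly in the condition number. For fixed
$d$ and large $\lambda$, the optimal prefactor is $e^{\Theta(\lambda)}$.

\section{MINCE: Reconstructing bosonic Gaussian graphical models at high temperature}
\label{sec:mince}

The Hamiltonian is an average of inverse matrices,
$H=\int_0^1(M-tJ)^{-1}dt$ (Lemma~\ref{lem:thermal}). When $\lambda\le1$, Phase 1
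estimates all of these inverses accurately, and Phase 2 can be dropped. \mince\ sets
\[
 \gamma=\frac{\epsilon}{90(1+8\lambda\sqrt r)^2},\qquad Q=\lceil8/\epsilon\rceil,
 \qquad \hat H=\re\frac1Q\sum_{j=1}^Q\hat K_{j/Q},
\]
and then applies Phase 3.

\begin{theorem}[Sample complexity of \mince]\label{thm:mince}
There is a universal constant $C$ such that, for $0<\lambda\le1$, the conclusions of
Theorem~\ref{thm:main} hold for \mince\ whenever
\[
 n\ge C\,(1+d\lambda^2)^2\,\frac{d\log m+\log(1/\delta)}{\epsilon^2}.
\]
\end{theorem}

For $\lambda\le d^{-1/2}$ and $\epsilon=\kappa/4$, this is the bound proved for \dice\
in \cite{MVL}, up to a universal constant.

\section{Proof of main results}\label{sec:proofs}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm,
and use the same symbols for the induced matrix norms. Thus $\|J\|=\|J\|_1=1$, and
$\|A\|\le\|A\|_1$ for Hermitian $A$. In particular $\|H\|\le\lambda$. Since
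$H^2\preceq\lambda H$ and each column of $H$ has at most $r$ nonzero entries,
\begin{equation}\label{eq:col}
 \sigma_a\le\sqrt\lambda,\qquad \|He_a\|_1\le\sqrt r\,\|He_a\|\le\sqrt{r\lambda}\,\sigma_a .
\end{equation}
The matrix $X=H^{1/2}JH^{1/2}$ is Hermitian, with spectrum in $[-\lambda,\lambda]$.
For $t\in[0,1]$ put
\[
 \phi(z)=\frac{1-e^{-z}}z=\int_0^1e^{-vz}dv,\qquad
 h_t(z)=\frac{\phi(z)}{1-t+te^{-z}} .
\]

\begin{lemma}[Thermal identities]\label{lem:thermal}
Let $t\in[0,1]$.
\begin{itemize}
\item[(a)] On the strip $|\im z|<\pi/2$, the function $h_t$ is analytic and
$|h_t(z)|\le\sqrt2\,\phi(-|\re z|)$. Also $h_t(0)=1$.
\item[(b)] The inverse $K_t:=(M-tJ)^{-1}$ exists and equals
$Hh_t(JH)=H^{1/2}h_t(X)H^{1/2}$. Moreover,
\[
 e^{-\lambda}H\preceq K_t\preceq e^{\lambda}H,\qquad \|K_t\|\le e^\lambda-1,\qquad
 \|K_te_a\|\le e^\lambda\sigma_a,\qquad \int_0^1K_t\,dt=H .
\]
\item[(c)] $\Sigma\preceq e^{2\lambda}H^{-1}$.
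\end{itemize}
\end{lemma}

Note that $K_0=K$.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on one proposition for each of the first two phases.

\begin{proposition}[Accuracy of $\hat K_t$]\label{prop:K}
Let $\lambda>0$, $0<\gamma\le1/2$ and
\begin{equation}\label{eq:ngamma}
 n\ge1+36\gamma^{-2}\big(r\log(em)+\log(2/\delta)\big).
\end{equation}
With probability at least $1-\delta$, the following hold for all $a,b$.
\begin{itemize}
\item[(a)] $|(\hat K-K)_{ab}|\le6\gamma re^{4\lambda}\sigma_a\sigma_b$.
\item[(b)] If $\lambda\le1$, then
$|(\hat K_t-K_t)_{ab}|\le45\gamma(1+8\lambda\sqrt r)^2\sigma_a\sigma_b$ for all
$t\in[0,1]$.
\end{itemize}
\end{proposition}

The second proposition is deterministic. Write $|A|_s=\max_{a,b}|A_{ab}|/(s_as_b)$.

\begin{proposition}[Convergence of the inversion]\label{prop:inv}
Let $\lambda\ge1$ and $\eta\le r^{-28\lambda}$. Suppose that
$\sigma_a\le s_a\le\sqrt\lambda$ for all $a$, and that $\hat K$ is Hermitian with
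$|\hat K-K|_s\le\eta$. Then the iterates \eqref{eq:iter} are well defined and
\[
 |H^{(j)}-H|_s\le(4r)^{-j}+2r^{26\lambda}\eta .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\log(m/\delta)\ge1$, the right side of \eqref{eq:ngamma} is at most
$(72r+37)\gamma^{-2}\log(m/\delta)$. As $72r+37\le r^5$ and
$\gamma=\epsilon r^{-36\lambda}$, condition \eqref{eq:n} implies \eqref{eq:ngamma}.
We work on the event of Proposition~\ref{prop:K}.

\emph{Phase 1.} Because $6re^{4\lambda}\le r^{6\lambda}$, we have
$|(\hat K-K)_{ab}|\le\eta\sigma_a\sigma_b$. With Lemma~\ref{lem:thermal}(b) and
$\eta\le e^{-\lambda}/2$, this gives
$\frac12e^{-\lambda}\sigma_a^2\le\hat K_{aa}\le2e^{\lambda}\sigma_a^2$. Hence
$\sigma_a\le s_a\le\min\{\sqrt\lambda,\,2e^\lambda\sigma_a\}$, and the hypotheses of
Proposition~\ref{prop:inv} hold.

\emph{Phase 2.} Since $(4r)^{-j_*}\le\eta$, Proposition~\ref{prop:inv} yields
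\[
 |\hat H_{ab}-H_{ab}|\le3r^{26\lambda}\eta\,s_as_b
 \le12e^{2\lambda}r^{-4\lambda}\epsilon\,\sigma_a\sigma_b\le\epsilon\,\sigma_a\sigma_b .
\]

\emph{Phase 3.} Let $\epsilon=\kappa/4\le1/4$. By \eqref{eq:goal}, a non-edge has
$\kappa_{ij}(\hat H)\le\epsilon/(1-\epsilon)\le\kappa/3$, and an edge has
$\kappa_{ij}(\hat H)\ge(\kappa-\epsilon)/(1+\epsilon)\ge3\kappa/5$. The threshold
$\kappa/2$ separates the two cases.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:K}}

The next lemma is the only probabilistic input to either algorithm.

\begin{lemma}[Relative accuracy on pairs of neighborhoods]\label{lem:event}
Under \eqref{eq:ngamma}, the following event $\A$ has probability at least
$1-\delta$: for every union $B$ of two neighborhoods,
$(1-\gamma)\Sigma_{BB}\preceq\Sh_{BB}\preceq(1+\gamma)\Sigma_{BB}$.
\end{lemma}

The following lemma is where the condition number drops out. The entries of
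$\Sigma$ may be arbitrarily large, but the columns of $H$ have bounded variance.

\begin{lemma}[Cost of the Taylor terms]\label{lem:cost}
On $\A$, with $c_\lambda=\sqrt{3/2}\,e^\lambda$, we have
$N(He_a)\le c_\lambda\sigma_a$, and
$N\big(H(JH)^ke_a\big)\le c_\lambda\sqrt r\,\lambda^k\sigma_a$ for all $k\ge1$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Assume $\A$. If $u$ and $v$ are each supported in a neighborhood, then
\[
 |u^*(\Sh-\Sigma)v|\le\gamma(u^*\Sigma u)^{1/2}(v^*\Sigma v)^{1/2}
 \le2\gamma(u^*\Sh u)^{1/2}(v^*\Sh v)^{1/2}.
\]
Summing over an optimal decomposition of $w$ gives
\begin{equation}\label{eq:dual}
 N^*\big((\Sh-\Sigma)w\big)\le2\gamma N(w)\qquad\text{for all }w\in\mathbb C^{2m}.
\end{equation}
We have $\hat M_t=K_t^{-1}+(\Sh-\Sigma)$. By \eqref{eq:dual}, the pair
$(K_te_a,N(K_te_a))$ is therefore feasible for \eqref{eq:socp}, and an optimal pair
$(w,\tau)$ has $\tau\le N(K_te_a)$. The two constraints and \eqref{eq:dual} give
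$N^*(K_t^{-1}w-e_a)\le4\gamma\tau$. Since $K_t$ is Hermitian,
\begin{equation}\label{eq:entry}
 |w_b-(K_t)_{ba}|=\big|(K_te_b)^*(K_t^{-1}w-e_a)\big|\le4\gamma\,N(K_te_a)\,N(K_te_b).
\end{equation}
The right side is symmetric in $a$ and $b$, so it also bounds
$|(\hat K_t-K_t)_{ab}|$.

For (a), we have $K=\sum_{k\ge0}(-1)^kH(JH)^k/(k+1)!$. Lemma~\ref{lem:cost} gives
$N(Ke_a)\le c_\lambda\sqrt r\,e^\lambda\sigma_a$, and we substitute this in
\eqref{eq:entry}.

For (b), Lemma~\ref{lem:thermal}(a) gives $|h_t|\le\sqrt2\,\phi(-3/2)\le4$ on the
disc $|z|\le3/2$. By Cauchy's estimate, the $k$-th Taylor coefficient of $h_t$ has
modulus at most $4(2/3)^k$. The series converges at $JH$ because $\|JH\|\le1$. Hence
\[
 N(K_te_a)\le c_\lambda\sigma_a\Big(1+4\sqrt r\sum_{k\ge1}(2\lambda/3)^k\Big)
 \le c_\lambda(1+8\lambda\sqrt r)\,\sigma_a .
\]
We conclude with \eqref{eq:entry} and $4c_\lambda^2\le6e^2\le45$.
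\end{proof}

\subsection{Proof of Proposition~\ref{prop:inv}}

The hypotheses of Proposition~\ref{prop:inv} are in force in this subsection and in
its three lemmas. Let $D=\operatorname{diag}(s_a)$. Call a real symmetric matrix $G$
\emph{admissible} if it has at most $r$ nonzero entries per column,
$\|G\|_1\le2\lambda$, and $|G-H|_s\le1$. The zero matrix is admissible, since
$|H_{ab}|\le\sigma_a\sigma_b$.

\begin{lemma}[Clipping gives a summable error]\label{lem:clip}
Let $G$ be admissible, $\Delta=|G-H|_s$ and $E=\Clip\K(G)-K$. Then $|E|_s\le2\eta$,
\[
 \|E\|_1\le8\lambda r^{18\lambda}\eta+2e^{-11\lambda},\qquad
 \|D^{-1}ED^{-1}\|_1\le8r^{18\lambda}\eta+2r^3e^{-11\lambda}\Delta .
\]
\end{lemma}

Since $I-tJK=K_t^{-1}K$, the resolvent $U_t:=(I-tJK)^{-1}$ exists and equals
$MK_t=I+tJK_t$. Lemma~\ref{lem:thermal}(b) then gives
\begin{equation}\label{eq:U}
 \|U_t\|\le e^\lambda,\qquad \F(K)=\int_0^1K_t\,dt=H .
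\end{equation}

\begin{lemma}[Splitting the resolvent]\label{lem:split}
For all $b$ and $t\in[0,1]$, we can write $DU_te_b/s_b=u_1+u_2$ with
$\|u_1\|_1\le2e^{4\lambda}r^{6\lambda}$ and $\|u_2\|\le e^{4\lambda}r^{-5}$.
\end{lemma}

\begin{lemma}[Pruning]\label{lem:prune}
For real symmetric $B$, the matrix $\Prune(B)$ is symmetric, has at most $r$ nonzero
entries per column, and satisfies $|\Prune(B)-H|_s\le2|B-H|_s$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
Let $G$ be admissible, with $\Delta$ and $E$ as in Lemma~\ref{lem:clip}. Put
$A=K+E$, $E'=D^{-1}ED^{-1}$ and $\nu=\|E'\|_1$. The matrices $A$, $E$ and $E'$ are
Hermitian. Lemma~\ref{lem:clip} and $\eta\le r^{-28\lambda}$ give
\begin{equation}\label{eq:E}
 \|E\|\le\tfrac12e^{-\lambda},\qquad \|E'\|\le\nu\le r^3,\qquad
 \max_c\|E'e_c\|\le\sqrt{2\eta\nu}\le1 .
\end{equation}
The last bound holds because each column of $E'$ has entries of modulus at most
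$2\eta$ and $\ell_1$ norm at most $\nu$.

\emph{Step 1: the perturbed resolvent.} By \eqref{eq:U}, \eqref{eq:E} and a Neumann
series, $\tilde U_t=(I-tJA)^{-1}$ exists and $\|\tilde U_t\|\le2e^\lambda$. In
particular $\F(A)$ is defined. Moreover,
\[
 \|Ae_a\|\le\|Ke_a\|+s_a\|DE'e_a\|\le(e^\lambda+\sqrt\lambda)s_a\le2e^\lambda s_a .
\]
Since $\tilde U_t=I+t\tilde U_tJA$, the vector $\tilde u=D\tilde U_te_a/s_a$ satisfies
$\|\tilde u\|\le1+4\sqrt\lambda\,e^{2\lambda}\le e^{4\lambda}$.

\emph{Step 2: the error of the logarithm.} We have $A\tilde U_t=\tilde U_t^*A$ with
$\tilde U_t^*=(I-tAJ)^{-1}$, so
\[
 A\tilde U_t-KU_t=\tilde U_t^*\big[A(I-tJK)-(I-tAJ)K\big]U_t=\tilde U_t^*EU_t .
\]
The $(a,b)$ entry of this matrix, divided by $s_as_b$, equals
$\tilde u^*E'(u_1+u_2)$. By \eqref{eq:E},
$\|E'u_1\|\le\sqrt{2\eta\nu}\,\|u_1\|_1$ and $\|E'u_2\|\le\nu\|u_2\|$. Integrating
over $t$, and using \eqref{eq:U} and Lemma~\ref{lem:split}, we obtain
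\[
 |\F(A)-H|_s\le e^{8\lambda}\big(2r^{6\lambda}\sqrt{2\eta\nu}+r^{-5}\nu\big)
 \le2e^{8\lambda}\big(r^{-5}\nu+r^{17\lambda}\eta\big).
\]
The second inequality is $2\sqrt{xy}\le x+y$ with $x=r^{-5}\nu$ and
$y=2r^{12\lambda+5}\eta$.

\emph{Step 3: contraction.} Let $G'=\Prune(\re\F(A))$. Taking the real part does
not increase the error, because $H$ is real. By Lemmas~\ref{lem:prune}
and~\ref{lem:clip},
\begin{align*}
 |G'-H|_s&\le8e^{-3\lambda}r^{-2}\Delta
 +4e^{8\lambda}\big(8r^{-5}+r^{-\lambda}\big)r^{18\lambda}\eta
 \ \le\ \frac{\Delta}{4r}+r^{26\lambda}\eta ,
\end{align*}
where we used $r\ge4$ and $e^{8\lambda}\le r^{6\lambda}$. The right side is at most
$1/(2r)$. As $G'-H$ has at most $2r$ nonzero entries per column, it follows that
$\|G'-H\|_1\le\lambda$. Hence $G'$ is admissible, and the proposition follows by
induction from $H^{(0)}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

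We hide a single edge, as in the classical bound of \cite{WWR}; compare also the
bound for spins in \cite{HKT}. Let $\omega=2\lambda/3$ and $H_0=\omega I$. For a pair
$f=\{i,j\}$, let $H_f$ be obtained from $H_0$ by placing $\omega\kappa I_2$ in the
blocks $(i,j)$ and $(j,i)$. All these matrices are positive definite and satisfy
\eqref{eq:params}. Let $\rho_0$ and $\rho_f$ be the corresponding states.

A balanced beam splitter on modes $i,j$ fixes $\rho_0$. It maps $\rho_f$ to a product
of thermal states in which two modes have frequencies $\omega(1\pm\kappa)$ and the
others have frequency $\omega$. A thermal mode of frequency $v$ is diagonal in the
number basis, with law $P_v(k)=e^{-vk-\psi(v)}$, where $\psi(v)=-\log(1-e^{-v})$. The
relative entropy $\mathsf D(P_v\|P_\omega)$ equals
$\psi(\omega)-\psi(v)-(\omega-v)\psi'(v)$. The function
$\psi''(v)=1/(4\sinh^2(v/2))$ is decreasing, and all frequencies are at least
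$\omega/2$. Taylor's theorem therefore gives
\begin{equation}\label{eq:KL}
 \mathsf D(\rho_f\|\rho_0)\le\omega^2\kappa^2\psi''(\omega/2)
 =4\kappa^2\Big(\frac{\lambda/6}{\sinh(\lambda/6)}\Big)^2 .
\end{equation}

Under $\rho_0$, the procedure outputs a nonempty graph with probability at most
$\delta$. So for some $f$, it outputs the graph $\{f\}$ with probability
$q\le\delta/\binom m2\le\delta/m$. Under $\rho_f$ the same output has probability
$p\ge3/4$. Relative entropy is additive over copies and does not increase under
measurement \cite{Hol}. Hence
\[
 n\,\mathsf D(\rho_f\|\rho_0)\ge p\log\frac1q-\log2
 \ge\frac34\log\frac m\delta-\log2\ge\frac12\log\frac m\delta ,
\]
using $m/\delta\ge16$. Together with \eqref{eq:KL}, this is \eqref{eq:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:mince}}

For a large enough universal $C$, the assumption on $n$ implies \eqref{eq:ngamma}
with the value of $\gamma$ used by \mince. By Proposition~\ref{prop:K}(b), with
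probability at least $1-\delta$ we have
$|(\hat K_t-K_t)_{ab}|\le\frac\epsilon2\sigma_a\sigma_b$ for all $t$, $a$ and $b$.
Next, $\partial_tK_t=K_tJK_t$, so Lemma~\ref{lem:thermal}(b) gives
$|\partial_t(K_t)_{ab}|\le e^2\sigma_a\sigma_b$. The Riemann sum
$Q^{-1}\sum_j(K_{j/Q})_{ab}$ therefore differs from $\int_0^1(K_t)_{ab}\,dt=H_{ab}$
by at most $e^2\sigma_a\sigma_b/(2Q)\le\frac\epsilon2\sigma_a\sigma_b$. This proves
\eqref{eq:goal}. Phase 3 is analyzed as in the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusions}\label{sec:concl}

The Hamiltonian and the interaction graph of a bosonic Gaussian state can be learned
from a number of copies that does not depend on the condition number. This answers
the question of \cite{FRF}, and covers nearly gapless systems such as
\eqref{eq:crystal} on every graph of bounded degree. For fixed degree and width,
non-adaptive heterodyne detection recovers the graph with a number of copies that is
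optimal among all measurements, up to a constant factor.

The joint dependence on $d$ and $\lambda$ is not settled. Our upper bound is
$(2d+2)^{O(1+\lambda)}$, with constants too large for practical use, while the lower
bound is $e^{\Omega(\lambda)}$. It is natural to ask whether
$\mathrm{poly}(d)\,e^{O(\lambda)}$ suffices. Also, the width is not invariant under
single-mode squeezing, and we do not know whether other measurements allow it to be
replaced by an invariant quantity. Finally, like \dice, our algorithms enumerate
$m^{O(d)}$ neighborhoods, and it would be useful to identify physical families for
which this can be avoided.

\appendix
\section{Proof of technical lemmas}\label{app}

We use two published results.
\begin{itemize}
\item[(F1)] \cite[Theorem~II.13]{DS} Let $k\le n'$ and $y>0$. With probability at
least $1-2e^{-y^2/2}$, all singular values of an $n'\times k$ matrix of independent
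standard Gaussians lie within $\sqrt k+y$ of $\sqrt{n'}$.
\item[(F2)] \cite[Theorem~8.1]{Tre} Let $g$ be analytic with $|g|\le L$ inside the
ellipse with foci $\pm1$ and semi-axes $\cosh\alpha$ and $\sinh\alpha$. Then its
Chebyshev expansion $g=\sum_{k\ge0}c_kT_k$ on $[-1,1]$ satisfies
$|c_k|\le2Le^{-\alpha k}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:thermal}]
(a) Let $z=x+\mathrm iy$ with $|y|<\pi/2$. Since $\cos y>0$,
\[
 |1-t+te^{-z}|^2\ge(1-t)^2+t^2e^{-2x}\ge\tfrac12(1-t+te^{-x})^2
 \ge\tfrac12\min\{1,e^{-x}\}^2 .
\]
Also $|\phi(z)|\le\phi(x)$ and $e^x\phi(x)=\phi(-x)$. The claim follows.

(b) We have $JH=H^{-1/2}XH^{1/2}$, so $JH$ is diagonalizable with nonzero real
eigenvalues. By \eqref{eq:MK}, $M-tJ=\big[(I-e^{-JH})^{-1}-tI\big]J$. The scalar
identity $\big[(1-e^{-x})^{-1}-t\big]^{-1}=xh_t(x)$ now gives
$K_t=Hh_t(JH)=H^{1/2}h_t(X)H^{1/2}$. For real $x$, the value $h_t(x)$ lies between
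$h_0(x)=\phi(x)$ and $h_1(x)=\phi(-x)$. So on $[-\lambda,\lambda]$,
\[
 e^{-\lambda}\le h_t\le(e^\lambda-1)/\lambda\le e^\lambda .
\]
This gives the first two bounds. The third follows from
$\|K_te_a\|^2\le\|K_t\|(K_t)_{aa}$. The integral formula follows from
$\int_0^1(1-t+te^{-x})^{-1}dt=1/\phi(x)$.

(c) Part (b) with $t=0$ gives $I\preceq(e^\lambda-1)M$ and
$M\preceq e^\lambda H^{-1}$. Hence
$\Sigma=M+\frac12(I-J)\preceq M+I\preceq e^\lambda M\preceq e^{2\lambda}H^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
There are at most $m^r$ sets $B$, each of size at most $2r$. For each of them and for
any $\mu$, the matrix $(n-1)\Sigma_{BB}^{-1/2}\Sh_{BB}\Sigma_{BB}^{-1/2}$ is
distributed as $Y^TY$, where $Y$ is an $(n-1)\times|B|$ standard Gaussian matrix.
Apply (F1) with $y^2=2\log(2m^r/\delta)$ and take a union bound. By
\eqref{eq:ngamma},
\[
 \frac{(\sqrt{2r}+y)^2}{n-1}\le\frac{4r+2y^2}{n-1}\le\frac{\gamma^2}9 .
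\]
So with probability at least $1-\delta$, all eigenvalues of all the matrices
$\Sigma_{BB}^{-1/2}\Sh_{BB}\Sigma_{BB}^{-1/2}$ lie in
$[(1-\gamma/3)^2,(1+\gamma/3)^2]\subseteq[1-\gamma,1+\gamma]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The vector $He_b$ is supported in a neighborhood. By $\A$ and
Lemma~\ref{lem:thermal}(c),
\[
 N(He_b)^2\le(H\Sh H)_{bb}\le\tfrac32(H\Sigma H)_{bb}\le\tfrac32e^{2\lambda}H_{bb}.
\]
This is the first claim. With the triangle inequality and \eqref{eq:col}, it implies
$N(Hv)\le c_\lambda\sqrt\lambda\,\|v\|_1$ for every $v$. For $v=(JH)^ke_a$ with
$k\ge1$, \eqref{eq:col} gives $\|v\|_1\le\lambda^{k-1}\sqrt{r\lambda}\,\sigma_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
The entry $K_{ab}$ lies in the disc used by $\Clip$, and projection onto a disc is
nonexpansive. Hence
\begin{equation}\label{eq:min}
 |E_{ab}|\le\min\big\{2\eta s_as_b,\ |(\K(G)-K)_{ab}|\big\}.
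\end{equation}
Expand
\[
 \K(G)-K=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}Z_k,\qquad Z_k=G(JG)^{k-1}-H(JH)^{k-1}.
\]
Let $\ell=\lceil17\lambda\rceil\le18\lambda$. Then
\[
 \theta:=\sum_{k\ge\ell}\frac{(2\lambda)^k}{k!}\le e^{-\ell}e^{2e\lambda}\le e^{-11\lambda}.
\]
Each column of $Z_k$ has at most $2r^k$ nonzero entries, so in any column the
matrices $Z_1,\dots,Z_\ell$ all vanish outside a set of at most $4r^\ell$ positions.
We use the first bound in \eqref{eq:min} at these positions and the second bound
elsewhere. This gives
\begin{equation}\label{eq:headtail}
 \|E\|_1\le8\lambda r^\ell\eta+\sum_{k>\ell}\frac{\|Z_k\|_1}{k!},\qquad
 \|D^{-1}ED^{-1}\|_1\le8r^\ell\eta+\sum_{k>\ell}\frac{\|D^{-1}Z_kD^{-1}\|_1}{k!}.
\end{equation}
Since $\|Z_k\|_1\le2(2\lambda)^k$, the first sum is at most $2\theta$.

For the second sum, telescope $Z_k$ into $k$ products $Y_1JY_2\cdots JY_k$, in each
of which one factor $Y_i$ is $G-H$ and the others are $G$ or $H$. We have
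$|G|_s,|H|_s\le2$ and $s_a\le\sqrt\lambda$. Counting nonzero entries in a column gives
\[
\begin{array}{lll}
 \|D^{-1}Y\|_1,\ \|YD^{-1}\|_1\le2r\sqrt\lambda, & \quad\|Y\|_1\le2\lambda
   & \quad\text{for }Y\in\{G,H\},\\[3pt]
 \|D^{-1}Y\|_1,\ \|YD^{-1}\|_1\le2r\sqrt\lambda\,\Delta, & \quad\|Y\|_1\le2r\lambda\Delta
   & \quad\text{for }Y=G-H .
\end{array}
\]
Attach the two factors $D^{-1}$ to $Y_1$ and $Y_k$. For $k\ge2$ we obtain
\[
 \|D^{-1}Z_kD^{-1}\|_1\le k\,(2r\sqrt\lambda)^2(2\lambda)^{k-2}\,r\Delta
 =2r^3\Delta\,k(2\lambda)^{k-1}.
\]
The second sum in \eqref{eq:headtail} is thus at most $2r^3\theta\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We use polynomial approximation, as in the decay bounds of \cite{DMS}. Apply (F2) to
$g(y)=h_t(\lambda y)$ with $\alpha=1/\lambda\le1$. Inside the ellipse, $z=\lambda y$
satisfies $|\im z|\le\sinh1<\pi/2$ and $|\re z|\le2\lambda$. By
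Lemma~\ref{lem:thermal}(a), $|g|\le\sqrt2\,\phi(-2\lambda)\le e^{2\lambda}$ there.
Hence $|c_k|\le2e^{2\lambda}e^{-k/\lambda}$.

Let $q=\lceil5\lambda\log r\rceil$ and $P(z)=\sum_{k<q}c_kT_k(z/\lambda)$. Since
$1-e^{-1/\lambda}\ge1/(2\lambda)$, we have $|h_t-P|\le4\lambda e^{2\lambda}r^{-5}$ on
$[-\lambda,\lambda]$. By $U_t=I+tJK_t$ and Lemma~\ref{lem:thermal}(b), we may take
\[
 u_1=e_b+\frac t{s_b}\,D\,P(JH)\,JHe_b,\qquad
 u_2=\frac t{s_b}\,DJH^{1/2}\,(h_t-P)(X)\,H^{1/2}e_b .
\]
We have $\|D\|,\|H^{1/2}\|\le\sqrt\lambda$ and $\|H^{1/2}e_b\|=\sigma_b\le s_b$. As $X$
is Hermitian, $\|u_2\|\le4\lambda^2e^{2\lambda}r^{-5}\le e^{4\lambda}r^{-5}$.

The recurrence $T_{k+1}(y)=2yT_k(y)-T_{k-1}(y)$ gives $\|T_k(JH/\lambda)\|_1\le3^k$,
so $\|P(JH)\|_1\le e^{2\lambda}3^q$. Also $3^q\le3r^{11\lambda/2}$, because
$5\log3<11/2$. With \eqref{eq:col},
\[
 \|u_1\|_1\le1+\lambda\sqrt r\,e^{2\lambda}3^q\le\sqrt r\,e^{3\lambda}3^q
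 \le3e^{3\lambda}r^{6\lambda}\le2e^{4\lambda}r^{6\lambda}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Symmetry and sparsity hold by construction. Let $x=|B-H|_s$. A kept entry has
normalized error at most $x$, and a deleted entry with $H_{ab}=0$ has no error.
Suppose that $(a,b)$ is deleted and $H_{ab}\ne0$. By symmetry we may assume that
$b\notin I_a$. Row $a$ of $H$ has at most $r$ nonzero entries and $|I_a|=r$, so some
$c\in I_a$ has $H_{ac}=0$. Then $|B_{ab}|/(s_as_b)\le|B_{ac}|/(s_as_c)\le x$, and
therefore $|H_{ab}|/(s_as_b)\le2x$.
\end{proof}

\end{document}
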